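\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Simple Semi-streaming Maximization\\ for $k$-Extendible Systems via Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman and Haba (2019) showed that a maximum weight independent set of a $k$-extendible system of rank $\rho$ can be approximated within a factor of $O(k \log k)$ in one pass and $O(\rho(\log k + \log \rho))$ space. We give a short, self-contained proof of this theorem, which also reduces the space to $O(\rho \log k)$. The algorithm keeps $O(\log k)$ independent sets, lets each arriving element displace much lighter elements from one of them, and returns the heaviest set. Its approximation ratio follows from two lemmata, each of which applies the definition of $k$-extendibility directly.

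\medskip
\noindent \textbf{Keywords:} $k$-extendible systems, streaming, preemption, greedy algorithms
\end{abstract}

\section{Introduction} \label{sec:introduction}

Weighted hypergraph matching and weighted matroid intersection both ask for the heaviest member of a down-closed family of sets. The \emph{$k$-extendible systems} of Mestre~\cite{M06} provide a common framework for such problems. Roughly speaking, these are the families in which making room for a new element costs at most $k$ old ones. The greedy algorithm is a $k$-approximation for these systems, and even for the larger class of $k$-set systems~\cite{J76,KH78}. This ratio is essentially optimal for algorithms that make polynomially many independence queries~\cite{FHK17}.

The greedy algorithm needs the elements sorted by weight, and so it cannot be used when they arrive as a stream that is too long to store. For this setting, Crouch and Stubbs~\cite{CS14} gave a $k^2(1+\varepsilon)$-approximation. Feldman and Haba~\cite{FH19} improved the ratio for $k$-extendible systems to $O(k \log k)$ using $O(\rho(\log k + \log \rho))$ space, where $\rho$ is the \emph{rank} of the system, that is, the largest size of a feasible set. Haba et al.~\cite{HKFK20} later obtained the same ratio for submodular objectives.

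The proofs in~\cite{FH19,HKFK20} follow a common plan. They grow a separate greedy solution for every weight scale, which creates two further tasks. First, these solutions must be merged when the stream ends, and the loss from merging must be bounded. Second, there are too many scales to store, so only a window of them can be kept. The right window depends on $\rho$ and on the largest weight, neither of which is known in advance, and both papers use a second, more involved algorithm to overcome this.

In this paper we avoid both tasks by allowing \emph{preemption}, that is, the removal of previously chosen elements. A single solution then serves an unbounded range of weights, so there is nothing to merge and no window to maintain. We obtain the main theorem of~\cite{FH19} with a smaller space bound.

\begin{theorem} \label{thm:main}
For $k \geq 2$, a maximum weight independent set of a $k$-extendible system of rank $\rho$ can be approximated within a factor of $8k \lceil \log_2 (4k) \rceil = O(k \log k)$ by a deterministic, polynomial time, one-pass semi-streaming algorithm. If an element and a weight each occupy constant space, then the algorithm uses $O(\rho \log k)$ space. It needs no advance knowledge of $\rho$ or of the range of the weights.
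\end{theorem}

Several ingredients of the proof are borrowed. The grouping of weight classes modulo $\Theta(\log k)$ is taken from~\cite{FH19}. The rule of accepting an element whenever only lower weight classes stand in its way was used for matchings by Epstein et al.~\cite{ELSW13}, whose algorithm is the closest to ours; Ashwinkumar and Kleinberg~\cite{AK09} used a similar rule for matroids. Paying for removed elements with the gain in weight, as we do in Lemma~\ref{lem:retained}, is standard since the work of Feigenbaum et al.~\cite{FKMSZ05}.

The remaining issue is how to pay for rejected elements, given that the elements blocking them may later be removed. Epstein et al.\ charge a rejected edge through a vertex that it shares with an accepted edge, but a general $k$-extendible system has no such structure. Our main observation (Lemma~\ref{lem:accepted}) is that the exchange argument used by Mestre~\cite{M06} to analyze the offline greedy algorithm survives removals, provided that one counts all the elements ever accepted.

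\subsection{Additional Related Work}

Preemptive streaming algorithms achieve a ratio of $O(k)$ for intersections of $k$ matroids and for $k$-matchoids~\cite{CK15,CGQ15}, by using the structure of the individual matroids. For general $k$-set systems, Buchbinder et al.~\cite{BFLS26} proved a lower bound of $\Omega(k^2)$ on the ratio of semi-streaming algorithms that store elements explicitly. They also showed that a ratio of $O(k)$ is possible when the arrival order is uniformly random, and Aggarwal~\cite{A26} improved this to $k + O(1)$. The arrival order in the present paper is adversarial.

\section{Preliminaries and Notation} \label{sec:preliminaries}

We write $S + u$ for $S \cup \{u\}$ and $S - u$ for $S \setminus \{u\}$. An \emph{independence system} $(\cN, \cI)$ consists of a finite ground set $\cN$ and a non-empty family $\cI \subseteq 2^\cN$ that is closed under taking subsets. The members of $\cI$ are called \emph{independent}.

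\begin{definition}[Mestre~\cite{M06}] \label{def:extendible}
An independence system is \emph{$k$-extendible} if, whenever $S \subseteq T$ and $u \notin T$ are such that $T$ and $S + u$ are independent, there is a set $Y \subseteq T \setminus S$ with $|Y| \leq k$ for which $(T \setminus Y) + u$ is independent.
\end{definition}

The elements $u_1, \dotsc, u_n$ of a $k$-extendible system arrive one at a time, each with its weight $w(u_t) \geq 0$. The algorithm knows $k$, and can ask an oracle whether a set of stored elements is independent. It is \emph{semi-streaming} if it uses $O(\rho \cdot \operatorname{polylog} n)$ space. As in~\cite{FH19}, we assume $2 \leq k \leq n$, since a $1$-extendible system is also $2$-extendible and every system is $n$-extendible. In particular, $O(\rho \log k)$ is a semi-streaming space bound.

Elements of weight zero can be ignored, so we assume that all weights are positive. The \emph{class} of an element $u$ is the integer $c(u) = \lfloor \log_2 w(u) \rfloor$. Thus,
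\[
	2^{c(u)} \leq w(u) < 2^{c(u) + 1} \enspace.
\]
We write $w(S) = \sum_{u \in S} w(u)$, fix a maximum weight independent set $\OPT$, and denote by $\OPT_i$ the set of its elements of class $i$.

\paragraph{Paper Organization:} Section~\ref{sec:algorithm} contains the algorithm and the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} notes a consequence for online algorithms.

\section{Algorithm} \label{sec:algorithm}

Let $\ell = \lceil \log_2 (4k) \rceil$. Algorithm~\ref{alg:main} keeps one independent set $S_r$ for every residue $r$ modulo $\ell$, and offers each element to the set that matches its class. The element is accepted unless it is blocked by members of its own class or higher classes. Members of lower classes are removed as needed. The choice of $\ell$ makes them so light that even $k$ of them weigh at most half as much as the new element.

\begin{algorithm}[ht]
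\DontPrintSemicolon
\caption{\textbf{Preemptive Greedy}} \label{alg:main}
Let $S_0, S_1, \dotsc, S_{\ell - 1} \gets \varnothing$.\;
\For{each arriving element $u$}
{
	Let $r \gets c(u) \bmod \ell$ and $H \gets \{v \in S_r \mid c(v) \geq c(u)\}$.\;
	\If{$H + u$ is independent}
	{
		\emph{Accept} $u$: replace $S_r$ by an inclusion-wise maximal independent subset of $S_r + u$ that contains $H + u$.\label{line:accept}\;
	}
}
\Return{the heaviest of $S_0, S_1, \dotsc, S_{\ell - 1}$}.
\end{algorithm}

We first bound the resources that the algorithm uses.

\begin{observation} \label{obs:space}
Algorithm~\ref{alg:main} runs in polynomial time and $O(\rho \log k)$ space.
\end{observation}
\begin{proof}
The algorithm stores $\ell$ independent sets, each of size at most $\rho$. To execute Line~\ref{line:accept}, start from $H + u$, scan $S_r \setminus H$ once, and add every element whose addition preserves independence. This takes $O(\rho)$ additional space and at most $\rho$ oracle queries.
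\end{proof}

Let $A$ be the set of all elements that are ever accepted, including those that are later removed. This set is used only in the analysis. The next lemma compares $\OPT$ with $A$, and the one after it compares $A$ with the final solutions.

\begin{lemma} \label{lem:accepted}
For every integer $i$, $|\OPT_i| \leq k \cdot |\{u \in A \mid c(u) \geq i\}|$.
\end{lemma}
\begin{proof}
Let $H_t$ be the set of elements of class at least $i$ in $S_{i \bmod \ell}$ after $t$ elements have been processed. These sets are independent, $H_0 = \varnothing$ and $H_t \subseteq H_{t-1} + u_t$. We construct sets $\OPT_i = R_0 \supseteq R_1 \supseteq \dotsb \supseteq R_n$ such that
\[
	H_t \cup R_t \text{ is independent}
	\qquad\text{and}\qquad
	u_1, \dotsc, u_t \notin R_t \enspace.
\]
Both conditions hold for $t = 0$. Given $R_{t-1}$, we distinguish two cases.
\begin{itemize}
	\item Suppose $u_t \notin H_t$. Then $u_t \notin R_{t-1}$. Indeed, otherwise $u_t$ would have class $i$, and the set tested on its arrival would be $H_{t-1} + u_t \subseteq H_{t-1} \cup R_{t-1}$. This set is independent, so $u_t$ would have entered $H_t$. Since $H_t \subseteq H_{t-1}$, we may take $R_t = R_{t-1}$.
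	\item Suppose $u_t \in H_t$. The set $T = (H_t - u_t) \cup R_{t-1}$ is independent, being a subset of $H_{t-1} \cup R_{t-1}$. If $u_t \in R_{t-1}$, take $R_t = R_{t-1} - u_t$, so that $H_t \cup R_t = T$. Otherwise, Definition~\ref{def:extendible}, applied to $H_t - u_t \subseteq T$ and $u_t$, gives a set $Y \subseteq R_{t-1}$ of size at most $k$ such that $H_t \cup (R_{t-1} \setminus Y)$ is independent. Take $R_t = R_{t-1} \setminus Y$.
\end{itemize}
The sequence starts at $R_0 = \OPT_i$ and ends at $R_n = \varnothing$. It loses at most $k$ elements per step, and only in steps of the second kind, in which $u_t \in A$ and $c(u_t) \geq i$.
\end{proof}

\begin{lemma} \label{lem:retained}
At the end of the stream, $w(A) \leq 2 \sum_{r = 0}^{\ell - 1} w(S_r)$.
\end{lemma}
\begin{proof}
Suppose that accepting $u$ changes a solution from $S$ to $S'$. Definition~\ref{def:extendible}, applied to $S' - u \subseteq S$ and $u$, gives a set $Y \subseteq S \setminus S'$ of size at most $k$ such that $(S \setminus Y) + u$ is independent. The last set contains $S'$, and so it equals $S'$ by maximality.

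Every $v \in Y$ was removed by the algorithm, and hence $c(v) < c(u)$. As these classes are congruent modulo $\ell$, we have $c(v) \leq c(u) - \ell$, which gives $w(v) < 2^{c(u) - \ell + 1} \leq w(u) / (2k)$. Therefore,
\[
	w(S') - w(S) = w(u) - w(Y) \geq w(u) / 2 \enspace.
\]
Summing over all $u \in A$ proves the lemma.
\end{proof}

It remains to combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:accepted}, the identity $\sum_{i \leq c} 2^{i+1} = 4 \cdot 2^c$ and Lemma~\ref{lem:retained}, in this order,
\begin{equation} \label{eq:main}
	w(\OPT)
	\leq
	\sum_{i \in \mathbb{Z}} 2^{i + 1} |\OPT_i|
	\leq
	k \sum_{u \in A} \sum_{i \leq c(u)} 2^{i + 1}
	\leq
	4k \cdot w(A)
	\leq
	8k \sum_{r = 0}^{\ell - 1} w(S_r)
	\enspace.
\end{equation}
Thus, the heaviest of the independent sets $S_r$ has weight at least $w(\OPT) / (8k\ell)$. The time and space bounds are given by Observation~\ref{obs:space}.
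\end{proof}

\section{Conclusion} \label{sec:conclusion}

We have shown that a single preemption rule yields the $O(k \log k)$-approximation of Feldman and Haba in $O(\rho \log k)$ space. Inequality~\eqref{eq:main} in fact bounds the average weight of the sets $S_r$, and these sets never interact. One may therefore choose $r$ uniformly at random and maintain only $S_r$. The result is a preemptive online algorithm that uses $O(\rho)$ space and, on every fixed stream, achieves the same ratio in expectation. Our proof does not settle the question, raised in~\cite{FH19}, of whether a semi-streaming algorithm can achieve a ratio of $O(k)$ for $k$-extendible systems under an adversarial order.

\end{document}
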